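\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The sharp Kantorovich theorem for injective-overdetermined systems of equations\\ under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the residual at a starting point forces an injective-overdetermined system to have a least-squares solution. Under a majorant condition we give an explicit scalar criterion which, in finite dimensions, yields such a solution in a known ball, where safeguarded inexact Gauss-Newton like methods find it. The residual at the solution need not vanish, and the majorant function need not have a convex derivative. If its derivative is convex, the criterion is also necessary and the radius is optimal. Under a Lipschitz condition we describe the exact region in closed form. In particular, the constant $1/2$ of Kantorovich's theorem becomes $1/(2\xi)=0.41677\ldots$, where $\xi\tanh\xi=1$.
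\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be Hilbert spaces, $\Omega\subseteq\X$ an open set and $F:\Omega\to\Y$ a continuously differentiable function. We study the system
\begin{equation}\label{eq:p}
F(x)=0
\end{equation}
when $F'$ is injective but not necessarily surjective. Such a system usually has no solution, and one looks for a {\it least-squares solution}, that is, a stationary point of
$$
G(x):=\tfrac12\|F(x)\|^2,\qquad \nabla G(x)=F'(x)^*F(x).
$$

For square systems, Kantorovich's theorem decides solvability from data at a starting point $x_0$. If $\beta=\|F'(x_0)^{-1}\|$, the function $\beta F'$ is $K$-Lipschitz and $K\beta\|F(x_0)\|\le1/2$, then $F$ has a zero within distance $1/K$ of $x_0$, and Newton's method finds it. The constant $1/2$ cannot be increased; see \cite{OR}, and \cite{FS,W} for general majorant functions. We ask what the exact counterpart of this criterion is for overdetermined systems.

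The {\it local} theory of the Gauss-Newton methods, in which a solution is assumed to exist, is well developed and includes optimal convergence radii; see \cite{DS,FGO1,FGO2,G1}. Gon\c calves \cite{G2} treated inexact Gauss-Newton like methods, in the zero-residual case, under a majorant condition along rays which requires no convexity of the derivative of the majorant function. He asked for a {\it semi-local} theory under a similar condition. Many of the available semi-local theorems follow H\"aussler \cite{H} in assuming that
\begin{equation}\label{eq:H}
\|F'(z)^\dagger[F(x)-F'(x)F'(x)^\dagger F(x)]\|\le\bar\kappa\|x-z\|,\qquad x,z\in\Omega,
\end{equation}
for some $\bar\kappa<1$; see \cite{AG,GO,HSL,LHW}. This is a hypothesis on the residual throughout the domain. The criterion of Dedieu and Kim \cite{DK} for analytic systems uses data at $x_0$ only, and involves the condition number of $F'(x_0)$. In other directions, Chavent \cite{C} obtains well-posedness from the length and curvature of the images of segments, and \cite{YG} studies the global complexity of regularized Gauss-Newton methods. We know of no earlier criterion for overdetermined systems that has been shown to be best possible.

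We give such a criterion in terms of the norm of $F(x_0)$ and the norm of its projection onto the image of $F'(x_0)$. It is sufficient under the majorant condition of \cite{G2}, centered at $x_0$, with no assumption like \eqref{eq:H}. It is necessary for every majorant function with convex derivative: when it fails, there is a system with the same bounds that has no least-squares solution at all. Hence no method can have a larger domain of guaranteed success in terms of these data. In the square case the worst system is, up to a constant, the majorant function itself. Here it is a plane curve which slows down, turns, and then winds around the origin.

Section~\ref{sec:not} fixes the notation. The two main theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pre}--\ref{sec:opt}. Section~\ref{sec:sp} treats the Lipschitz, H\"older-like and Smale conditions, and Section~\ref{sec:fr} lists what remains open.

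\subsection{Notation and auxiliary results}\label{sec:not}
Complex Hilbert spaces are regarded as real ones. We write $B(x,t)$ and $B[x,t]$ for open and closed balls, and $[s]_+=\max\{s,0\}$. If $T:\X\to\Y$ is a bounded injective operator with closed image, then $T^\dagger=(T^*T)^{-1}T^*$, the operator $TT^\dagger$ is the orthogonal projection onto the image of $T$, and $\|d\|\le\|T^\dagger\|\|Td\|$ for all $d\in\X$.

For analytic systems we use the following result of Absil, Mahony and Andrews \cite{AMA}.
\begin{lemma}\label{l:AMA}
Let $G$ be real analytic on an open subset of $\R^n$, and let $\{x_k\}$ stay in a compact subset of it. Suppose that, for some $C>0$ and all large $k$,
$$G(x_k)-G(x_{k+1})\ge C\|\nabla G(x_k)\|\|x_{k+1}-x_k\|,$$
and that $G(x_{k+1})=G(x_k)$ implies $x_{k+1}=x_k$. Then $\{x_k\}$ converges.
\end{lemma}

\section{Semi-local analysis for inexact Gauss-Newton like methods}\label{sec:main}
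The first theorem gives the criterion and its consequences. The second shows that it cannot be improved. Integrals with respect to $df'$ are Stieltjes integrals.

\begin{theorem}\label{th:main}
Let $F:\Omega\to\Y$ be continuously differentiable, and let $x_0\in\Omega$ be such that $F'(x_0)$ is injective with closed image. Set $\beta:=\|F'(x_0)^\dagger\|$ and take $0<a\le h$ with
\begin{equation}\label{eq:data}
\beta\|F(x_0)\|\le h,\qquad \beta\|F'(x_0)F'(x_0)^\dagger F(x_0)\|\le a.
\end{equation}
Let $f:[0,R)\to\R$, $0<R\le\infty$, be continuously differentiable and such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing;
\item[{\bf h3)}] for some $t\in(0,R)$ and some continuous $w:[0,t]\to(0,\infty)$, the numbers
$$
I:=\int_0^t\frac{df'(s)}{w(s)},\quad J:=\int_0^t\frac{(t-s)^2}{w(s)}\,df'(s),\quad W:=\int_0^tw(s)\,df'(s),\quad A:=IW
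$$
satisfy $A<1$ and
\begin{equation}\label{eq:crit}
Ah^2\le(1-A)(At^2-JW)+[(1-A)t-a]_+^2 .
\end{equation}
\end{itemize}
Suppose that $D:=B[x_0,t]\subset\Omega$ and that, for all $x\in D$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:MH}
\beta\|F'(x)-F'(x_0+\tau(x-x_0))\|\le f'(\|x-x_0\|)-f'(\tau\|x-x_0\|).
\end{equation}
Take $\omega\ge1$ and $0\le\vartheta<1$. Starting from $x_0$, define $x_{k+1}=x_k+\alpha_kS_k$ as follows. Choose $\theta_k\in[0,\vartheta]$ and a self-adjoint operator $B_k$ with
$$\omega^{-1}\|F'(x_k)d\|^2\le\ip{B_kd}{d}\le\omega\|F'(x_k)d\|^2,\qquad d\in\X.$$
Put $q_k(S):=\ip{\nabla G(x_k)}{S}+\frac12\ip{B_kS}{S}$ and choose any $S_k$ such that
\begin{equation}\label{eq:step}
x_k+S_k\in D,\qquad q_k(S_k)\le(1-\theta_k^2)\min\{q_k(S):x_k+S\in D\}.
\end{equation}
Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\ldots\}$ with
\begin{equation}\label{eq:arm}
G(x_k+\alpha S_k)\le G(x_k)+\tfrac12\alpha\, q_k(S_k).
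\end{equation}
Then the following statements hold.
\begin{itemize}
\item[{\rm(i)}] Every minimizer of $G$ on $D$ is a least-squares solution of \eqref{eq:p}. In particular, $D$ contains a least-squares solution if $\dim\X<\infty$ or, more generally, if $G$ is weakly lower semicontinuous on $D$.
\item[{\rm(ii)}] The sequence $\{x_k\}$ is well defined and contained in $D$, its cluster points are least-squares solutions, and $\liminf_k\|\nabla G(x_k)\|=0$. If $F'$ is uniformly continuous on $D$, then $\nabla G(x_k)\to0$. If $\dim\X<\infty$, $F$ is analytic and \eqref{eq:crit} is strict, then $\{x_k\}$ converges.
\item[{\rm(iii)}] Suppose that $f'(t)+1<1/\sqrt2$ and that $F$ has a zero $x_*\in D$. Then $x_*$ is the only least-squares solution in $D$, and $x_k\to x_*$. If, moreover, $B_k=F'(x_k)^*F'(x_k)$ and $x_k\ne x_*$ for all $k$, then $\alpha_k=1$ for large $k$ and
$$\limsup_{k\to\infty}\|F(x_{k+1})\|/\|F(x_k)\|\le\limsup_{k\to\infty}\theta_k.$$
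\end{itemize}
\end{theorem}

Given $f$, $a$, $h$ and integers $m>n\ge1$, let $\mathcal F$ be the class of continuously differentiable functions $F:B(0,R)\subseteq\R^n\to\R^m$ which have $F'(0)$ injective, satisfy \eqref{eq:data} with $x_0=0$ and $\beta=1$, and obey
\begin{equation}\label{eq:two}
\|F'(z)-F'(x)\|\le f'(\|x\|+\|z-x\|)-f'(\|x\|)\quad\text{whenever }\|x\|+\|z-x\|<R.
\end{equation}
This is the majorant condition used in \cite{FS,GO}, and it implies \eqref{eq:MH}.

\begin{theorem}\label{th:opt}
Let $f$ satisfy {\bf h1} and {\bf h2}, let $f'$ be convex with a zero $\nu\in(0,R)$, and let $0<a\le h$. Then every $F\in\mathcal F$ has a least-squares solution if and only if {\bf h3} holds.

In that case there is a smallest $t=t_*$ for which {\bf h3} holds. It is attained with $w(s)=\sqrt{(t_*-s)^2+\lambda^2}$ for some $\lambda>0$, and it satisfies $f'(t_*)+1<1/\sqrt2$. The radius $t_*$ is optimal: some $F\in\mathcal F$ has no least-squares solution in $B(0,t_*)$.
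\end{theorem}

\begin{remark}
An inexact Gauss-Newton like step of the form used in \cite{FGO2,G2},
$$B_kS_k=-F'(x_k)^*F(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,$$
with $P_k=B_k^{-1/2}$, satisfies \eqref{eq:step} whenever $x_k+S_k\in D$. Indeed, $2q_k(S_k)=\|P_kr_k\|^2-\|P_k\nabla G(x_k)\|^2$. The modified method $B_k=F'(x_0)^*F'(x_0)$ is included, by \eqref{eq:pert} below. The ball and the line search are safeguards which the local theory does not need.
\end{remark}

\begin{remark}
Taking $w\equiv1$ and dropping the last term of \eqref{eq:crit}, we see that {\bf h3} holds if
\begin{equation}\label{eq:simple}
M:=f'(t)+1<1,\qquad h^2\le(1-M^2)\Big(t^2-\frac1M\int_0^t(t-s)^2\,df'(s)\Big).
\end{equation}
\end{remark}

In Sections~\ref{sec:pre} and~\ref{sec:seq} the hypotheses of Theorem~\ref{th:main} are in force. Replacing $F$ by $\beta F$ and $B_k$ by $\beta^2B_k$, we assume that $\beta=1$. We write $M:=f'(t)+1$. By the Cauchy--Schwarz inequality,
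\begin{equation}\label{eq:MA}
M^2\le A,\quad\text{with strict inequality if $w$ is not constant.}
\end{equation}

\subsection{Preliminary results}\label{sec:pre}
A classical way of locating a stationary point is to show that the gradient points outwards on a sphere; see \cite{OR}. We do this by studying the images of the rays from $x_0$.

\subsubsection{Curves controlled by the majorant function}
A continuously differentiable curve $c$ in a Hilbert space, defined on an interval with left endpoint $0$, is called {\it admissible} if
$$
\|c'(0)\|=1,\qquad\|c(0)\|\le h,\qquad-\ip{c'(0)}{c(0)}\le a,
$$
and $\|c'(s)-c'(r)\|\le f'(s)-f'(r)$ whenever $r\le s$. For $b\in\R$ we define
\begin{align}
E(b)&:=(1-A)\big[(t-b)^2-JW\big]-A(h^2-b^2)\label{eq:E1}\\
&\phantom{:}=\big((1-A)t-b\big)^2+(1-A)(At^2-JW)-Ah^2.\label{eq:E2}
\end{align}
The two expressions agree, as one sees by expanding the squares.

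\begin{lemma}\label{l:curve}
Every admissible curve on $[0,t]$ satisfies $\ip{c'(t)}{c(t)}\ge0$. The inequality is strict if \eqref{eq:crit} is strict.
\end{lemma}
\begin{proof}
Put $e=c'(0)$ and $y=-c(0)$. The function $c'\circ(f')^{-1}$ is $1$-Lipschitz with values in a Hilbert space, so it is the integral of its derivative. Hence there is a measurable $u$ with $\|u\|\le1$ and $c'(s)=e+\int_0^su\,df'$. Thus
$$
c'(t)=e+\int_0^tu\,df',\qquad c(t)=te-y+\int_0^t(t-s)u(s)\,df'(s).
$$
Since $\ip{e}{c'(t)}\ge1-M>0$, the unit vector $v=c'(t)/\|c'(t)\|$ is defined and $\mu:=\ip ev>0$. Let $Q$ be the orthogonal projection onto $v^\perp$, and let $U:=\int_0^t(t-s)\ip{u(s)}{v}\,df'(s)$. From $Qc'(t)=0$ we get $Qe=-\int_0^tQu\,df'$. The Cauchy--Schwarz inequality gives
$$
1-\mu^2=\|Qe\|^2\le I\int_0^tw\|Qu\|^2\,df',\qquad U^2\le J\int_0^tw\ip uv^2\,df'.
$$
As $\|u\|\le1$, it follows that $(1-\mu^2)/I+U^2/J\le W$, which is the same as
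\begin{equation}\label{eq:ell}
\frac{U^2}{JW}+\frac{1-A}{A}(1-\mu^2)\le\mu^2.
\end{equation}
Let $b:=\ip ey\le a$. Splitting $y$ and $v$ along $e$ and $e^\perp$, we have $\ip yv\le b\mu+\sqrt{h^2-b^2}\sqrt{1-\mu^2}$. Therefore, by \eqref{eq:ell} and the Cauchy--Schwarz inequality in $\R^2$,
\begin{align*}
\ip{c(t)}v&\ge(t-b)\mu-|U|-\sqrt{h^2-b^2}\sqrt{1-\mu^2}\\
&\ge\mu\Big(t-b-\sqrt{JW+\tfrac{A}{1-A}(h^2-b^2)}\Big).
\end{align*}
We have $a\le t$, since otherwise \eqref{eq:crit} would give $h<t<a$. So $t-b\ge0$, and by \eqref{eq:E1} the last bracket has the sign of $E(b)$. Finally, $b\le a$ implies $((1-A)t-b)^2\ge[(1-A)t-a]_+^2$. Thus \eqref{eq:E2} and \eqref{eq:crit} give $E(b)\ge0$, with strict inequality if \eqref{eq:crit} is strict.
\end{proof}

\subsubsection{Consequences for the nonlinear function}
By \eqref{eq:MH} with $\tau=0$,
\begin{equation}\label{eq:pert}
\|F'(x)d-F'(x_0)d\|\le M\|d\|\le M\|F'(x_0)d\|,\qquad x\in D,\ d\in\X.
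\end{equation}
Hence $F$, $F'$ and $\nabla G$ are bounded on $D$, and $\|F'(x)d\|\ge(1-M)\|d\|$. In particular, there are $b_1,b_2>0$, independent of $k$, with $b_1\|d\|^2\le\ip{B_kd}d\le b_2\|d\|^2$. For $x\in D$ define
$$
\Delta(x):=\max_{z\in D}\ip{\nabla G(x)}{x-z}=\ip{\nabla G(x)}{x-x_0}+t\|\nabla G(x)\|.
$$
This function is continuous and bounded, and
\begin{equation}\label{eq:gap}
\Delta(x)\ge(t-\|x-x_0\|)\|\nabla G(x)\|.
\end{equation}

\begin{lemma}\label{l:sphere}
If $\|x-x_0\|=t$, then $\ip{\nabla G(x)}{x-x_0}\ge0$, with strict inequality if \eqref{eq:crit} is strict. If $\{z_j\}\subset D$ and $\Delta(z_j)\to0$, then $\nabla G(z_j)\to0$. In particular, $\Delta(x)=0$ implies $\nabla G(x)=0$.
\end{lemma}
\begin{proof}
Let $d=(x-x_0)/t$. Since $\|F'(x_0)d\|\ge1$, conditions \eqref{eq:data} and \eqref{eq:MH} show that $c(s)=F(x_0+sd)/\|F'(x_0)d\|$ is admissible. The first statement is then Lemma~\ref{l:curve}.

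Suppose that $\Delta(z_j)\to0$ while $\|\nabla G(z_j)\|\ge\varepsilon>0$ along a subsequence. Along it, $\|z_j-x_0\|\to t$ by \eqref{eq:gap}. Let $\hat z_j=x_0+t(z_j-x_0)/\|z_j-x_0\|$. By \eqref{eq:MH}, $\|F'(\hat z_j)-F'(z_j)\|\to0$, and so $\nabla G(\hat z_j)-\nabla G(z_j)\to0$. The first statement yields $\liminf\ip{\nabla G(z_j)}{z_j-x_0}\ge0$. Hence $\liminf\Delta(z_j)\ge t\varepsilon$ along the subsequence, a contradiction.
\end{proof}

A minimizer of $G$ on the convex set $D$ satisfies $\Delta=0$, and $D$ is weakly compact. So Lemma~\ref{l:sphere} proves statement (i) of Theorem~\ref{th:main}.

\begin{lemma}\label{l:zero}
For all $x,z\in D$,
$$\big(\sqrt{1-M^2}-M\big)\|F'(x_0)(x-z)\|\le\|F(z)\|+\|\nabla G(x)\|/(1-M).$$
\end{lemma}
\begin{proof}
Let $d=x-z\ne0$, $d_0=F'(x_0)d$ and $v=F'(x)d/\|F'(x)d\|$. By \eqref{eq:pert}, $\ip v{d_0}>0$ and the distance from $d_0$ to the line $\R v$ is at most $M\|d_0\|$. So $\ip v{d_0}\ge\sqrt{1-M^2}\|d_0\|$. Integrating \eqref{eq:pert} along $[z,x]$ gives $\|F(x)-F(z)-d_0\|\le M\|d_0\|$. Thus $\ip v{F(x)-F(z)}\ge(\sqrt{1-M^2}-M)\|d_0\|$. It remains to note that $\ip v{F(x)}=\ip d{\nabla G(x)}/\|F'(x)d\|\le\|\nabla G(x)\|/(1-M)$.
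\end{proof}

\subsection{Inexact Gauss-Newton like sequence}\label{sec:seq}
The line search argument below is the usual one for feasible direction methods; see \cite{B}. It gives stationarity for the problem restricted to $D$, and Lemma~\ref{l:sphere} removes the restriction.

\begin{proposition}\label{pr:seq}
Statements {\rm(ii)} and {\rm(iii)} of Theorem~\ref{th:main} hold.
\end{proposition}
\begin{proof}
The strongly convex function $q_k$ attains its minimum in \eqref{eq:step}, so $S_k$ exists and $q_k(S_k)\le0$. If $S_k=0$, then $\alpha_k=1$. Otherwise $\ip{\nabla G(x_k)}{S_k}<q_k(S_k)\le q_k(S_k)/2$, and \eqref{eq:arm} holds for small $\alpha$. As $D$ is convex, $\{x_k\}$ is well defined and stays in $D$.

If $z$ attains the maximum defining $\Delta(x_k)$, then $q_k(\tau(z-x_k))\le-\tau\Delta(x_k)+2b_2t^2\tau^2$ for $\tau\in[0,1]$. Since $\Delta$ is bounded, there is $C_1>0$ such that, for all $k$,
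\begin{equation}\label{eq:dec}
-q_k(S_k)\ge C_1\Delta(x_k)^2,\qquad G(x_k)-G(x_{k+1})\ge\tfrac12C_1\alpha_k\Delta(x_k)^2.
\end{equation}
Hence $\sum\alpha_k\Delta(x_k)^2<\infty$. Also, as $\|S_k\|\le2t$, the mean value theorem shows that \eqref{eq:arm} holds as soon as
$$\|\nabla G(x)-\nabla G(x_k)\|\le C_1\Delta(x_k)^2/(4t)\quad\text{for all }x\in D\cap B[x_k,2t\alpha].$$
Suppose that $\Delta(x_k)\ge\varepsilon>0$ along a subsequence. If this subsequence converges, or if $F'$ is uniformly continuous on $D$, then $\alpha_k$ is bounded away from zero along it, which is impossible. So $\Delta$ vanishes at every cluster point, and $\Delta(x_k)\to0$ in the uniformly continuous case. If $\liminf\Delta(x_k)>0$, then $\sum\alpha_k<\infty$, so $\{x_k\}$ converges to a point with $\Delta>0$, which was just excluded. By Lemma~\ref{l:sphere}, this proves (ii) except for its last assertion.

For that assertion, $D$ is compact and, by Lemma~\ref{l:sphere}, no cluster point lies on its boundary. So \eqref{eq:gap} gives $\Delta(x_k)\ge\varepsilon\|\nabla G(x_k)\|$ for some $\varepsilon>0$ and all large $k$. From $q_k(S_k)\le0$ we get $\|S_k\|\le2\|\nabla G(x_k)\|/b_1$. Now \eqref{eq:dec} gives the inequality in Lemma~\ref{l:AMA}. If $G(x_{k+1})=G(x_k)$, then $\Delta(x_k)=0$, so $\nabla G(x_k)=0$ and $S_k=0$. Thus $\{x_k\}$ converges.

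In (iii) we have $\sqrt{1-M^2}>M$, so Lemma~\ref{l:zero} with $z=x_*$ bounds $\|x-x_*\|$ by a multiple of $\|\nabla G(x)\|$ on $D$. This gives uniqueness and $\liminf\|x_k-x_*\|=0$. As $\{G(x_k)\}$ is nonincreasing, it tends to $0$. By \eqref{eq:pert}, $(1-M)\|x_k-x_*\|\le\|F(x_k)\|$, and hence $x_k\to x_*$.

Finally, let $B_k=F'(x_k)^*F'(x_k)$ and write $F_k=F(x_k)$, $F_k'=F'(x_k)$. Then $2q_k(S)=\|F_k+F_k'S\|^2-\|F_k\|^2$. The step $x_*-x_k$ is feasible in \eqref{eq:step}, and $\|F_k+F'_k(x_*-x_k)\|=o(\|F_k\|)$. Therefore
$$\|F_k+F_k'S_k\|^2\le(\theta_k^2+o(1))\|F_k\|^2.$$
Since $\|S_k\|=O(\|F_k\|)$ and $F'$ is continuous at $x_*$, we have $F(x_k+S_k)=F_k+F_k'S_k+o(\|F_k\|)$. Thus $G(x_k+S_k)-G(x_k)=q_k(S_k)+o(\|F_k\|^2)$, while $2q_k(S_k)\le-(1-\vartheta^2-o(1))\|F_k\|^2$. So $\alpha_k=1$ for large $k$, and the rate follows.
\end{proof}
This completes the proof of Theorem~\ref{th:main}.

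\subsection{Optimality of the criterion and of the radius}\label{sec:opt}
We now assume the hypotheses of Theorem~\ref{th:opt}, and we do not assume {\bf h3}. Let $L$ be the right derivative of $f'$. It is nondecreasing, right continuous, and positive on $(0,R)$, and $df'=L\,ds$.

Plane curves give members of $\mathcal F$ as follows. Let $c:[0,R)\to\R^2$ be admissible with $\ip{c'(0)}{c(0)}<0$. Put $c(s)=c(0)+sc'(0)$ for $s<0$, and
\begin{equation}\label{eq:lift}
F(x^1,\ldots,x^n):=(c(x^1),x^2,\ldots,x^n,0,\ldots,0)\in\R^m.
\end{equation}
Then $F'(0)$ is an isometry, \eqref{eq:data} holds, and \eqref{eq:two} follows from the monotonicity of $L$. So $F\in\mathcal F$. The first component of $\nabla G(x)$ is $\ip{c'(x^1)}{c(x^1)}$, which is negative for $x^1\le0$. We therefore look for admissible curves with $\ip{c'}c<0$ on as long an interval as possible.

\begin{lemma}\label{l:spiral}
Let $0\le T<R$, and let $c:[0,T]\to\R^2$ be admissible with
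$$0<\|c'(T)\|^2\le L(T)\|c(T)\|,\qquad\ip{c'(T)}{c(T)}\le0.$$
Then $c$ has an admissible extension to $[0,R)$ for which $\ip{c'}c$ has the same sign on $[T,R)$ as at $T$. (For $T=0$, the curve consists of the data $c(0)$ and $c'(0)$.)
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, let $\zeta=c'(T)/c(T)$, and put $c(s)=c(T)\exp(\zeta(s-T))$ for $s\ge T$. Then $\ip{c'}c=\|c\|^2\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta\le0$. So $\|c''(s)\|\le|\zeta|^2\|c(T)\|\le L(T)\le L(s)$.
\end{proof}

We next define the initial arc. For $0<t<\nu$ and $\lambda>0$, let $w(s)=\sqrt{(t-s)^2+\lambda^2}$, let $I,J,W,A$ be as in {\bf h3}, and let $H:=\int_0^t(t-s)w(s)^{-1}df'(s)$. Since $(t-s,\lambda)/w(s)$ is a unit vector,
$$W=J+\lambda^2I,\qquad\sqrt{H^2+\lambda^2I^2}\le M=f'(t)+1<1.$$
Define angles in $[0,\pi/2)$ by
$$\sin\varphi=\lambda I,\qquad\cos\psi=a/h,\qquad\chi=[\psi-\varphi]_+,$$
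and put $\kappa=\cos\varphi$, $e=(\cos\varphi,\sin\varphi)$ and $y=h(\cos\chi,-\sin\chi)$. Let $c_t:[0,t]\to\R^2$ be given by
\begin{equation}\label{eq:ext}
c_t(0)=-y,\qquad c_t'(0)=e,\qquad c_t''(s)=-L(s)\frac{(t-s,\lambda)}{w(s)}\quad\text{a.e.}
\end{equation}
The direction of the acceleration follows the linear tangent law of optimal control \cite{BH}. The curve is admissible, and $\ip ey=h\cos(\max\{\varphi,\psi\})\in(0,a]$. Integration gives
$$
c_t'(t)=(\sigma,0),\qquad c_t(t)=(\eta,\ t\sin\varphi-\lambda H+h\sin\chi),
$$
where $\sigma:=\kappa-H>0$ and $\eta:=t\kappa-J-h\cos\chi$.

\begin{proposition}\label{pr:lam}
For each $t\in(0,\nu)$ there is exactly one $\lambda=\lambda(t)>0$ such that
\begin{equation}\label{eq:lam}
t\sin\varphi+h\sin\chi=\lambda\kappa .
\end{equation}
It depends continuously on $t$. For this $\lambda$ we have $c_t(t)=(\eta,\lambda\sigma)$ and $\kappa\ge tI$.
\end{proposition}
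\begin{proof}
Dividing by $\sin\varphi=\lambda I$, we write \eqref{eq:lam} as
$$t+h\sin\chi/\sin\varphi=\kappa/I=\sqrt{I^{-2}-\lambda^2}.$$
As $\lambda I$ increases with $\lambda$, the left side is nonincreasing in $\lambda$, and it is at least $t$. H\"older's inequality gives $I^3\le M^2\int_0^tw^{-3}df'$, so
$$\frac{\partial}{\partial\lambda}(I^{-2}-\lambda^2)=2\lambda\Big(I^{-3}\int_0^tw^{-3}df'-1\Big)>0.$$
When $\lambda\to0$ we have $I\to\infty$, because $L$ is bounded away from zero near $t$, and the right side tends to $0$. When $\lambda\to\infty$ the right side, which equals $\lambda\cot\varphi\ge\lambda\sqrt{1-M^2}/M$, tends to $\infty$. Hence the difference of the two sides is strictly monotone in $\lambda$ and has one zero. This difference is jointly continuous in $(t,\lambda)$, so the zero is continuous in $t$. The last two assertions are read off from \eqref{eq:lam}.
\end{proof}
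From now on $\lambda=\lambda(t)$, so that $\sigma$ and $\eta$ are continuous functions of $t\in(0,\nu)$.

\begin{lemma}\label{l:ext}
Suppose that $\lambda L(s)\le\sigma$ for all $s<t$. Then:
\begin{itemize}
\item[{\rm(a)}] $A\le1/2$, and hence $f'(t)+1<1/\sqrt2$;
\item[{\rm(b)}] if $\eta\le0$, then $\ip{c_t'}{c_t}<0$ on $[0,t)$;
\item[{\rm(c)}] if $\eta=0$, then {\bf h3} holds for $t$ and $w$, with equality in \eqref{eq:crit}. If also $\chi=0$, the last term of \eqref{eq:crit} vanishes.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $(sw(s))'=w+(t-s)^2/w-t(t-s)/w$. Integrating by parts, and using that $L$ is nondecreasing,
$$W+J-tH=\int_0^t(sw(s))'L(s)\,ds\le t\lambda L(t-)\le t\sigma.$$
So $W+J\le t\kappa$, and $I(W+J)\le tI\kappa\le\kappa^2=1-\lambda^2I^2$. As $W=J+\lambda^2I$, this says $2A\le1$. Now use \eqref{eq:MA}.

(b) Write $c_t=(c^1,c^2)$ and integrate \eqref{eq:ext} backwards from $t$. For $s<t$,
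$$(c^1)'(s)>\sigma,\qquad0\le(c^2)'(s)\le\int_s^tL(r)\,dr\le(t-s)\sigma/\lambda.$$
Hence $c^1(s)<-\sigma(t-s)$ and $c^2(s)\le\lambda\sigma$. Therefore $\ip{c_t'(s)}{c_t(s)}<-\sigma^2(t-s)+\sigma^2(t-s)=0$.

(c) By \eqref{eq:lam} and $\eta=0$, we have $te-y=(J,\lambda\kappa)$. With $b=\ip ey$, and using $\kappa^2-IJ=1-A$, we obtain
$$t-b=\kappa W,\qquad h^2-b^2=\det(e,te-y)^2=\lambda^2(1-A)^2.$$
Substitution in \eqref{eq:E1} gives
$$E(b)=(1-A)W\big[\kappa^2W-J-\lambda^2I+\lambda^2I^2W\big]=0.$$
Moreover, $(1-A)t-b=W(\kappa-tI)=Wh\sin\chi/\lambda$. If $\chi>0$, this number is positive and $b=a$. If $\chi=0$, then $(1-A)t=b\le a$. In both cases $(1-A)t-b=[(1-A)t-a]_+$, and \eqref{eq:E2} gives equality in \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
By Theorem~\ref{th:main}(i), if {\bf h3} holds with radius $t$, then every $F\in\mathcal F$ has a least-squares solution in $B[0,t]$. So it suffices to show that one of the following occurs.
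\begin{itemize}
\item[(1)] Some $F\in\mathcal F$ has no least-squares solution.
\item[(2)] Condition {\bf h3} holds for a radius $T$ with $f'(T)+1<1/\sqrt2$ and a weight of the stated form, and some $F\in\mathcal F$ has no least-squares solution in $B(0,T)$.
\end{itemize}
Indeed, in case (1) condition {\bf h3} fails, and in case (2) it fails for every $t<T$, so that $t_*=T$.

If $hL(0)\ge1$, apply Lemma~\ref{l:spiral} with $T=0$, $c'(0)=(1,0)$ and $c(0)=-h(\cos\psi,\sin\psi)$. Then \eqref{eq:lift} gives (1). Suppose now that $hL(0)<1$, and let
$$Z:=\{t\in(0,\nu):\ \eta(t)\ge0\ \text{ or }\ \sigma(t)^2\le L(t)\|c_t(t)\|\}.$$
We have $\eta(t)\le t-a$, and $\sigma(t)\to1$, $\|c_t(t)\|\to h$ as $t\to0$. So small values of $t$ do not belong to $Z$. If $t\in(0,\nu)\setminus Z$, then $\sigma>\lambda L(t)$, because $\|c_t(t)\|\ge\lambda\sigma$, and Lemma~\ref{l:ext}(a) gives $f'(t)+1<1/\sqrt2$. So all $t$ close to $\nu$ belong to $Z$. Thus $T:=\inf Z\in(0,\nu)$, and $T\in Z$ by the right continuity of $L$.

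Letting $t\uparrow T$, we get $\eta(T)\le0$ and $\sigma(T)\ge\lambda(T)L(T-)$. Hence Lemma~\ref{l:ext} applies at $T$, and $\ip{c_T'}{c_T}<0$ on $[0,T)$.

If $\eta(T)<0$, then $\ip{c_T'(T)}{c_T(T)}=\sigma\eta<0$, and $T\in Z$ means that $\|c_T'(T)\|^2\le L(T)\|c_T(T)\|$. Lemma~\ref{l:spiral} and \eqref{eq:lift} give (1). If $\eta(T)=0$, extend $c_T$ affinely beyond $T$. Then Lemma~\ref{l:ext} and \eqref{eq:lift} give (2).
\end{proof}

\section{Special cases}\label{sec:sp}
In this section $F$, $x_0$, $\beta$, $a$ and $h$ are as in \eqref{eq:data}, and $\{x_k\}$ is generated as in Theorem~\ref{th:main}.

\subsection{Results under a Lipschitz condition}
Consider the condition
\begin{equation}\label{eq:lip}
\beta\|F'(x)-F'(z)\|\le K\|x-z\|,
\end{equation}
with $K>0$, which corresponds to $f(t)=Kt^2/2-t$ on $[0,\infty)$. Let $\xi=1.19967\ldots$ be the positive root of $\xi\tanh\xi=1$. For $0<\rho\le\xi$, put $N=\cosh^2\rho+\rho^2$ and
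\begin{gather*}
\hat t(\rho)=\frac{\sinh\rho}{\sqrt N},\qquad
\hat a(\rho)=\frac{(\sinh\rho\cosh\rho-\rho)\cosh\rho+2\rho^2\sinh\rho}{2N^{3/2}},\\
\hat h(\rho)=\frac{\sqrt{(\sinh\rho\cosh\rho+\rho)^2+4(\cosh\rho-\rho\sinh\rho)^2}}{2N}.
\end{gather*}

\begin{theorem}\label{th:lip}
Consider the following two conditions, each with its radius $t$:
\begin{itemize}
\item[{\rm(a)}] $Kh\le1/(2\xi)=0.41677\ldots$, with $t=1/(K\xi^2)$;
\item[{\rm(b)}] $Kh\le\hat h(\rho)$ and $Ka\le\hat a(\rho)$ for some $\rho\in(0,\xi)$, with $t=\hat t(\rho)/K$.
\end{itemize}
If one of them holds, $B[x_0,t]\subset\Omega$ and \eqref{eq:lip} holds on $B[x_0,t]$, then Theorem~\ref{th:main} applies, with $f'(t)+1<1/\sqrt2$. If neither holds, then for all $m>n\ge1$ there is $F:\R^n\to\R^m$ which satisfies \eqref{eq:data}, satisfies \eqref{eq:lip} on $\R^n$, and has no least-squares solution.
\end{theorem}
\begin{proof}
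Passing to $x\mapsto K\beta F(x_0+x/K)$, we may assume that $K=\beta=1$. Fix $\rho\in(0,\xi]$, and take $\lambda=N^{-1/2}$, $t=\lambda\sinh\rho<1$ and $L\equiv1$ in Section~\ref{sec:opt}. Then
$$I=\rho,\quad H=\lambda(\cosh\rho-1),\quad J=\tfrac12\lambda^2(\sinh\rho\cosh\rho-\rho),\quad\kappa=\lambda\cosh\rho,\quad\sigma=\lambda.$$
The vector
$$\big(t\kappa-J,\ \lambda(tI-\kappa)\big)=\lambda^2\big(\tfrac12(\sinh\rho\cosh\rho+\rho),\ \rho\sinh\rho-\cosh\rho\big)$$
has norm $\hat h(\rho)$, and its inner product with $e=\lambda(\cosh\rho,\rho)$ is $\hat a(\rho)>0$. Its first component is positive and its second is nonpositive. So it is the vector $y$ associated with the data $(\hat a(\rho),\hat h(\rho))$, and for these data \eqref{eq:lam} holds and $\eta=0$. By Lemma~\ref{l:ext}, {\bf h3} holds with radius $\hat t(\rho)<1/\sqrt2$. It remains true when $a$ and $h$ decrease, which covers (b).

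For $\rho=\xi$ we have $\cosh\xi=\xi\sinh\xi$. Hence $N=\xi^2\cosh^2\xi$, $\hat t=1/\xi^2$, $\hat h=1/(2\xi)$ and $\chi=0$. By Lemma~\ref{l:ext}(c), inequality \eqref{eq:crit} holds without its last term, and so for every $a\le h\le1/(2\xi)$. This covers (a).

For the converse, note that $\|c_t'(t)\|^2=\lambda^2=\|c_t(t)\|$. By Lemmas~\ref{l:ext}(b) and~\ref{l:spiral}, there is a curve on $[0,\infty)$, admissible for $(\hat a(\rho),\hat h(\rho))$, with $\ip{c'}c\le0$ everywhere. By Lemma~\ref{l:curve}, condition {\bf h3} can never hold with strict inequality in \eqref{eq:crit} for these data.

Suppose that neither (a) nor (b) holds, but that {\bf h3} holds for some $t$ and $w$. Then $h<1$, by the case $hL(0)\ge1$ in the proof of Theorem~\ref{th:opt}. As $\hat h(0+)=1$, there is $\rho\in(0,\xi)$ with $\hat h(\rho)=h$, and then $a>\hat a(\rho)$. If $(1-A)t>\hat a(\rho)$, then \eqref{eq:crit} is strict for $(\hat a(\rho),\hat h(\rho))$. Otherwise the last term of \eqref{eq:crit} vanishes for $(a,h)$, and since $h>\hat h(\xi)$, the inequality is strict for $(\hat a(\xi),\hat h(\xi))$. Both are impossible. So {\bf h3} fails, and Theorem~\ref{th:opt} provides $F$.
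\end{proof}

\begin{remark}
The curve $(\hat a,\hat h)$ runs from $(0,1)$ to $(1/(2\xi^2),1/(2\xi))\approx(0.347,0.417)$, passing near $(0.096,0.673)$ and $(0.219,0.484)$. Thus any initial residual with $Kh<1$ is allowed, provided that it is close enough to being orthogonal to the image of $F'(x_0)$.
\end{remark}

With the smaller constant $1/\sqrt8=0.353\ldots$ we also obtain uniqueness and a linear rate, in every Hilbert space and without assuming a zero residual.

\begin{theorem}\label{th:uniq}
Suppose that $Kh<1/\sqrt8$, $D=B[x_0,1/(2K)]\subset\Omega$, and \eqref{eq:lip} holds on $D$. Then $D$ contains exactly one least-squares solution $x_*$, and $\{x_k\}$ converges to it $R$-linearly.
\end{theorem}
\begin{proof}
Assume again that $K=\beta=1$. For a radius $s<1$, \eqref{eq:simple} reads $h^2\le\frac23s^2(1-s^2)$. So {\bf h3} holds with radius $s\in(0,1/2]$ for the data $a=h=s/\sqrt2$, and it holds strictly with $t=1/2$ for the given data.

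Let $x=x_0+sd$ with $\|d\|=1$ and $0<s\le1/2$. Put $v=F'(x)d/\|F'(x)d\|$, let $Q$ be the orthogonal projection onto $v^\perp$, and let $\varepsilon=|\ip{F(x)}v|\le2\|\nabla G(x)\|$. Apply Lemma~\ref{l:curve}, with radius $s$, to the curve
$$r\mapsto\frac{F(x_0+rd)-F(x_0)}{\|F'(x_0)d\|}-\frac{s}{\sqrt2}\,v.$$
It gives $\ip{F(x)-F(x_0)}v\ge s/\sqrt2$. Hence
$$\|QF(x_0)\|^2\le\tfrac18-[s/\sqrt2-\varepsilon]_+^2\le\tfrac18-\tfrac12s^2+\varepsilon.$$
Since $QF'(x)d=0$ and $\|F(x_0)-F(x)+sF'(x)d\|\le s^2/2\le s/4$, we have $\|QF(x)\|\le\|QF(x_0)\|+s/4$. By the Cauchy--Schwarz inequality,
$$\|F(x)\|+s\le\sqrt{\tfrac18-\tfrac12s^2}+\tfrac54s+\varepsilon+\sqrt\varepsilon\le\tfrac18\sqrt{33}+\varepsilon+\sqrt\varepsilon.$$
As $\sqrt{33}/8<0.72$, it follows that
\begin{equation}\label{eq:res}
\|F(x)\|\le0.74-\|x-x_0\|\quad\text{on }D':=\{x\in D:\|\nabla G(x)\|\le10^{-4}\},
\end{equation}
the case $x=x_0$ being immediate.

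Let $x,z\in D'$, $d=x-z$, $V=F(x)-F(z)$ and $\bar s=(\|x-x_0\|+\|z-x_0\|)/2$. We have
$$\ip{\nabla G(x)-\nabla G(z)}d=\|V\|^2+\ip{F'(x)d-V}{F(x)}-\ip{F'(z)d-V}{F(z)}.$$
By \eqref{eq:lip}, $\|V\|\ge(1-\bar s)\|d\|$, and $F'(x)d-V$ and $F'(z)d-V$ have norm at most $\|d\|^2/2$. Using \eqref{eq:res} and $(1-\bar s)^2+\bar s\ge3/4$, we obtain
\begin{equation}\label{eq:mon}
\ip{\nabla G(x)-\nabla G(z)}{x-z}\ge\|x-z\|^2/100,\qquad x,z\in D'.
\end{equation}
This proves uniqueness. By Theorem~\ref{th:main}(ii), $\nabla G(x_k)\to0$, so \eqref{eq:mon} shows that $\{x_k\}$ is a Cauchy sequence. Its limit $x_*$ is a least-squares solution, and $\|x_k-x_*\|\le100\|\nabla G(x_k)\|$ for large $k$.

Let $\ell$ be a Lipschitz constant of $\nabla G$ on $D$. Then \eqref{eq:arm} holds for $\alpha\le\min\{1,b_1/\ell\}$, so $\inf\alpha_k>0$. By Lemma~\ref{l:sphere}, $x_*$ is interior to $D$. Thus \eqref{eq:gap} and \eqref{eq:dec} give $C>0$ such that, for large $k$,
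$$G(x_k)-G(x_{k+1})\ge C\|x_k-x_*\|^2\ge(2C/\ell)\,(G(x_k)-G(x_*)).$$
Hence $G(x_k)-G(x_*)$ decreases geometrically, and it bounds $C\|x_k-x_*\|^2$ from above.
\end{proof}

\subsection{Results under H\"older-like and Smale conditions}
The constants in this subsection come from the simple test \eqref{eq:simple}, and we do not claim that they are optimal.

\begin{corollary}
Let $K>0$, $0<p\le1$ and $t=(K\sqrt{p+1})^{-1/p}$. Suppose that $B[x_0,t]\subset\Omega$ and
$$\beta\|F'(x)-F'(x_0+\tau(x-x_0))\|\le K(1-\tau^p)\|x-x_0\|^p,\qquad x\in B[x_0,t],\ \tau\in[0,1].$$
If $h\le\frac{p}{p+1}\sqrt{\frac{p+3}{p+2}}\;t$, then Theorem~\ref{th:main} applies.
\end{corollary}
\begin{proof}
Take $f(s)=Ks^{p+1}/(p+1)-s$. Then $M^2=1/(p+1)$ and $\int_0^t(t-s)^2df'(s)=2Mt^2/((p+1)(p+2))$. So the hypothesis on $h$ is \eqref{eq:simple}.
\end{proof}

\begin{corollary}
Let $\dim\X<\infty$, let $F$ be analytic, and suppose that
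$$0<\gamma:=\sup_{j>1}\big(\beta\|F^{(j)}(x_0)\|/j!\big)^{1/(j-1)}<\infty,\qquad D=B[x_0,0.22/\gamma]\subset\Omega.$$
If $\gamma\beta\|F(x_0)\|\le1/7$, then $\{x_k\}$ converges to a least-squares solution in $D$. If $F$ has a zero in $D$, the limit is that zero.
\end{corollary}
\begin{proof}
After scaling, $\gamma=1$. Expanding $F'$ in a power series along each ray from $x_0$ gives \eqref{eq:MH} with $f(s)=s/(1-s)-2s$. For $t=0.22$ we have $0.643<M<0.644$ and
$$\int_0^t(t-s)^2df'(s)=-2\log(1-t)-2t-t^2<0.0086.$$
So the right side of \eqref{eq:simple} exceeds $0.02049>1/49$. Now apply statements (ii) and (iii) of Theorem~\ref{th:main} with $a=h=1/7$.
\end{proof}

\begin{remark}
The condition number of $F'(x_0)$ does not appear in this test. For comparison, the constant for square systems is $3-2\sqrt2=0.171\ldots$; see \cite{W}.
\end{remark}

\section{Final remarks}\label{sec:fr}
For majorant functions with convex derivative, condition {\bf h3} describes exactly when the bounds \eqref{eq:data} guarantee a least-squares solution of a finite-dimensional injective-overdetermined system, and it gives the best possible radius. Its sufficiency, and the semi-local analysis of the safeguarded inexact Gauss-Newton like methods, need only the weaker majorant condition of \cite{G2}.

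Three questions are not settled here. We have not proved that {\bf h3} is necessary when $f'$ is not convex. We have not determined the exact region of convergence of the Gauss-Newton method with full steps and no safeguard, although by Theorem~\ref{th:opt} it cannot be larger than the one found here. Finally, under a Lipschitz condition, the best constant for existence together with uniqueness lies between $1/\sqrt8$ and $1/(2\xi)$, and we do not know its value.

\end{document}
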